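\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Per-Packet Guarantees under Multiplexing in the Temporal Stochastic Network Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The temporal stochastic network calculus describes a flow by a probabilistic bound that holds for every packet number. However, multiplexing renumbers the packets at random. This paper asks when a per-packet bound survives the renumbering. In general it does not. The aggregate of two independent flows, or of $N$ Poisson flows any $N-1$ of which are independent, can have no nontrivial time-domain arrival curve although each constituent has one. This contradicts the existing superposition theorem. We then prove the superposition property for $N$ mutually independent flows whose inter-arrival times are stationary and independent of the start times, and whose arrival curves have slopes between two positive constants. No mixing or moment condition is needed. The bound holds for every packet. It is the shifted tail of the convolution of the individual bounds, multiplied by a polynomial of degree $N-1$. This degree is optimal: for individual tails $e^{-\theta x}$, the worst-case aggregate tail has exact order $x^{2N-2}e^{-\theta x}$. The key idea is to fix the congestion and count the starting packets that lead to it. For the same class of flows, we also obtain a transformation into the space-domain, and the service left to an independent flow at a FIFO server whose service times are independent of the traffic.
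\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec-Intro}

Stochastic network calculus derives probabilistic performance guarantees from bounds on traffic and service \cite{Chang,JiangLiu}. Its \emph{space-domain} models bound an amount of traffic at each instant $t$. The \emph{time-domain} models of Xie, Jiang and Xie \cite{XJ,XJX} instead bound a waiting time for each packet number $n$. A time-domain guarantee thus applies to every individual packet, and it does not presume a steady state.

One of the basic properties of a network calculus is superposition: if each flow fits the traffic model, so does their aggregate. In the space-domain this is easy, because all flows share the clock. In the time-domain, the property is stated in \cite[Theorem 11]{XJX} and is derived by transforming to the space-domain and back. The related leftover service property is left there as an open issue.

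However, flows do not share their packet numbers. Packet $n$ of the aggregate has a random number in its own flow and arrives at a random time, and both may be correlated with congestion. This raises the question studied here. \emph{When does a guarantee for every packet of every flow give a guarantee for every packet of the aggregate, and what does the renumbering cost?}

We first show that the guarantee can be lost completely, so that Theorems 3 and 11 of \cite{XJX} need additional assumptions. Independence of the flows is not enough. Stationarity of their inter-arrival times is not enough either, even for Poisson flows of which any $N-1$ are independent. Our main result is that the two assumptions together are enough, for arrival curves whose slopes lie between two positive constants and start times independent of the inter-arrival times. For linear curves the result reads as follows. Measure the virtual waiting delay $w(n)$ of aggregate packet $n$ in packets, and let $H$ be the tail of a sum of $N$ independent variables distributed according to the individual bounds. Then
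\begin{equation}\label{eq:intro}
P\{w(n)>x\}\le 5\Big(\frac{40x}{y}\Big)^{N-1}H(x-y)\qquad\text{for all } n\ge0,\ 2N\le y\le x .
\end{equation}
Every packet therefore receives the statistical multiplexing gain, up to a shift and a polynomial factor. We prove that the exponent $N-1$ cannot be lowered. At a fixed instant, in place of a fixed packet number, the optimal exponent is $N$. The latter bound yields a leftover service curve for an independent flow at a FIFO server with service times independent of the traffic.

Section \ref{Sec-Background} gives the model and reviews earlier work. Section \ref{Sec-Transform} studies the passage between packet numbers and clock time. Section \ref{Sec-Property} treats superposition and leftover service, and Section \ref{Sec-Conclusion} concludes. All proofs are in the appendix.

\section{Network Model and Related Work}\label{Sec-Background}

This section fixes the notation, collects some elementary tools and reviews the closest results. The following conventions apply throughout.
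\begin{itemize}
\item Packets are of equal length, and traffic is counted in packets.
\item Several packets may arrive at the same time, but only finitely many arrive in a bounded interval.
\item Flows are merged in order of arrival. Simultaneous packets are ordered by flow number and, within a flow, by packet number.
\item Queues are FIFO, lossless and initially empty.
\end{itemize}

\subsection{Notations and System Specification}

A flow is a random sequence of arrival times $0\le a(0)\le a(1)\le\cdots$. The number of its packets in $[s,t]$ is $\mathcal A(s,t)$.\footnote{All results remain valid if $(s,t]$ is used instead.} When $N$ flows are merged, a subscript $i$ refers to flow $i$, and symbols without a subscript refer to the aggregate.

Curves are non-negative and non-decreasing. Bounding functions are non-increasing and, without loss of generality, right-continuous with values in $[0,1]$. For curves $\lambda$ and $\alpha$, the virtual waiting delay and the virtual backlog are
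\begin{align*}
W(n)&=\max_{0\le m\le n}\big\{\lambda(n-m)-[a(n)-a(m)]\big\},\\
Q(t)&=\sup_{0\le s\le t}\big\{\mathcal A(s,t)-\alpha(t-s)\big\}.
\end{align*}

\begin{definition}\textbf{(Stochastic Arrival Curves \cite{JiangLiu,XJX})}
\begin{enumerate}
\item A flow has an inter-arrival-time (i.a.t) stochastic arrival curve (SAC) $\lambda$ with bounding function $h$ if $P\{a(n)-a(m)<\lambda(n-m)-x\}\le h(x)$ for all $0\le m\le n$ and $x\ge0$.
\item It has a virtual-waiting-delay (v.w.d) SAC $\lambda$ with bounding function $h$ if $P\{W(n)>x\}\le h(x)$ for all $n,x\ge0$.
\item It has a virtual-backlog-centric (v.b.c) SAC $\alpha$ with bounding function $f$ if $P\{Q(t)>x\}\le f(x)$ for all $t,x\ge0$.
\end{enumerate}
A SAC is called \emph{nontrivial} if its bounding function tends to $0$ and, in the first two cases, $\lambda$ is unbounded.
\end{definition}

The first two models belong to the time-domain and the third to the space-domain. Every v.w.d SAC is an i.a.t SAC. We state the negative results for the weaker model and the positive results for the stronger one.

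\begin{definition}\textbf{(Regular Curve)}

A curve $\lambda$ is regular with rates $0<\rho\le r$ if it is the inverse of a function $\alpha$ with $\alpha(0)=0$ and
\[
\rho\,(t-s)\le\alpha(t)-\alpha(s)\le r\,(t-s)\qquad\text{for all }0\le s\le t .
\]
\end{definition}

The main example is $\lambda(n)=n/r$, for which $\rho=r$. For a regular curve, the waiting delay can be measured in packets:
\[
w(n)=\max_{0\le m\le n}\big\{n-m-\alpha(a(n)-a(m))\big\}.
\]
Writing $n-m=\alpha(\lambda(n-m))$ and comparing the positive terms gives
\begin{equation}\label{eq:units}
\rho\,W(n)\le w(n)\le r\,W(n).
\end{equation}

\begin{definition}\textbf{(Stochastic Service Curve \cite{XJX})}

Let $d(n)$ be the departure time of packet $n$. A system provides an inter-departure-time (i.d) stochastic service curve (SSC) $\gamma$ with bounding function $j$ if, for all $n,x\ge0$,
\[
P\Big\{d(n)-\max_{0\le m\le n}\big[a(m)+\gamma(n-m+1)\big]>x\Big\}\le j(x).
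\]
\end{definition}

\subsection{Mathematical Basis}

If $P\{X>x\}\le f(x)$ and $P\{Y>x\}\le g(x)$ for $x\ge0$, then, whatever the dependence between $X$ and $Y$,
\begin{equation}\label{eq:minplus}
P\{X+Y>x\}\le f\otimes g(x)\equiv\inf_{0\le z\le x}\{f(z)+g(x-z)\}.
\end{equation}
For $L\ge0$, the number of vectors of $\sigma$ non-negative integers with sum at most $L$ is
\begin{equation}\label{eq:simplex}
\binom{\lfloor L\rfloor+\sigma}{\sigma}\le\frac{(L+\sigma)^\sigma}{\sigma!}.
\end{equation}

Our proofs borrow four classical ideas: the stationary waiting time of Loynes \cite{Loynes}, the balance of up- and down-crossings of a level \cite{BrillPosner}, the mass-transport principle \cite{BLPS}, and the Hoeffding decomposition \cite{Hoeffding}. The forms that we need are proved in the appendix.

\subsection{State of the Art}

For deterministic constraints, the relation between the two domains is well understood \cite{Chang,Liebeherr,LeBoudec}, and Jiang \cite{Jiang18} has proved superposition directly on arrival times. A deterministic constraint holds for all packets at once, so it may be applied at a random packet number. Our counterexamples do not affect these results.

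For stochastic constraints, the closest work is \cite{XJ,XJX}. Theorem 3 of \cite{XJX} asserts that v.w.d and v.b.c curves can be transformed into each other for arbitrary flows, and Theorem 11 deduces superposition with a bounding function of the form $f_1\otimes\cdots\otimes f_N$. In the space-domain, it is known that independence allows $\otimes$ to be replaced by the ordinary convolution of distributions \cite[Chapter 6]{JiangLiu}. Eq.~(\ref{eq:intro}) is a counterpart of that rule for packet numbers.

More specific bounds are available for particular sources, such as superposed renewal processes in steady state \cite{CiucuPoloczek} and periodic flows with independent uniform phases \cite{TBL}. Palm calculus describes the typical packet in a superposition of independent time-stationary point processes \cite{BB}. Our flows may have arbitrary memory and may start with a packet at a prescribed time. Their aggregate need not be stationary in any sense, and the bound must hold for each $n$. We are not aware of an earlier valid bound in this setting.

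\section{Transformations between the Two Domains}\label{Sec-Transform}

This section shows that the two domains are not comparable for general flows. It then develops a sampling lemma for stationary flows, on which all our positive results rest.

\subsection{General Flows}

A burst can have a predictable packet number and an unpredictable arrival time, or the reverse. In either case only one of the two models detects it.

\begin{theorem}\label{ThNoTransform}
Let $h$ be any strictly positive bounding function.
\begin{enumerate}
\item There is a flow that has the v.b.c SAC $2t+2$ with bounding function $h$, but no nontrivial i.a.t SAC.
\item There is a flow that has the v.w.d SAC $\lambda(n)=n$ with bounding function $h$, but no nontrivial v.b.c SAC.
\end{enumerate}
\end{theorem}

\textbf{Remark.} Both parts of \cite[Theorem 3]{XJX} therefore fail as stated. Their proof uses Lemmas 2 and 3 of \cite{XJ}, which relate a constraint holding for all $t$ to a constraint holding for all $n$. These lemmas do not relate the event at one given $t$ to the event at one given $n$.

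\subsection{Stationary Flows}

\begin{definition}\label{DefStationary}\textbf{(Stationary Flow)}

A flow is stationary if the sequence $\big(a(n+1)-a(n)\big)_{n\ge0}$ is strictly stationary and independent of $a(0)$.
\end{definition}

This is stationarity in the packet number. It covers ordinary and delayed renewal processes. It also allows batches, long-range dependence, non-ergodic sequences and infinite mean inter-arrival times.

\begin{definition}\label{DefIS}\textbf{(Condition IS)}

Flows $1,\dots,N$ satisfy Condition IS if they are mutually independent and stationary, and flow $i$ has a regular v.w.d SAC $\lambda_i=\alpha_i^{-1}$ with rates $\rho_i\le r_i$ and a bounding function $h_i$ that tends to $0$.
\end{definition}

Under Condition IS we write
\[
\alpha=\sum_{i=1}^N\alpha_i,\qquad \rho=\sum_{i=1}^N\rho_i,\qquad r=\sum_{i=1}^Nr_i,\qquad \Lambda=\prod_{i=1}^N\frac{1+r_i/\rho_i}{2},
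\]
and
\[
H(x)=P\{r_1Z_1+\cdots+r_NZ_N>x\},
\]
where the $Z_i\ge0$ are independent with $P\{Z_i>x\}=h_i(x)$. For linear curves, $\Lambda=1$.

Consider one of these flows and drop its subscript. Extend its inter-arrival times to a two-sided stationary sequence. Let $b(k)$, $k\in\mathbb Z$, be the resulting arrival times with $b(0)=0$, so that $a(k)=a(0)+b(k)$ for $k\ge0$. Define
\[
\hat w(k)=\sup_{m\le k}\big\{k-m-\alpha(b(k)-b(m))\big\},\qquad \pi(k)=k+r\,b(k).
\]
We follow the arrival staircase with a parameter $p$ that counts both packets and time:
\[
\big(K(p),\tau(p)\big)=
\begin{cases}
\big(k+p-\pi(k),\ b(k)\big), & \pi(k)\le p\le\pi(k)+1,\\[2pt]
\big(k+1,\ b(k)+\frac{p-\pi(k)-1}{r}\big), & \pi(k)+1\le p\le\pi(k+1).
\end{cases}
\]
Both coordinates are non-decreasing and $K(p)+r\tau(p)=p$. Hence $K$ and $r\tau$ are $1$-Lipschitz. The backlog along the staircase is
\[
q(p)=\Big[\sup_{m\in\mathbb Z,\ m<K(p)}\big\{K(p)-m-\alpha(\tau(p)-b(m))\big\}\Big]^+,
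\]
where $[z]^+=\max[z,0]$.

\begin{lemma}\label{LemStair}\textbf{(Staircase)}
\begin{enumerate}
\item $P\{\hat w(0)>x\}\le h(x/r)$ for $x\ge0$.
\item Almost surely, $q$ is finite and $1$-Lipschitz on $\mathbb R$.
\item Let $U$ be uniform on $[0,1]$ and independent of $\hat w(0)$. For every Borel set $I\subset(0,\infty)$,
\[
E\int_0^{\pi(1)}\mathbf 1\{q(p)\in I\}\,dp\le\Big(1+\frac r\rho\Big)P\{\hat w(0)+U\in I\}.
\]
\end{enumerate}
\end{lemma}

We now return to $N$ flows and observe them in one of two ways. Each way gives a time $t$ and packet counts $k_1,\dots,k_N$.
\begin{itemize}
\item \emph{Clock observation.} The time $t\ge0$ is fixed, and $k_i$ is the number of packets of flow $i$ in $[0,t]$.
\item \emph{Packet observation.} The number $n\ge0$ is fixed, $t=a(n)$, and $k_i$ is the number of packets of flow $i$ among the aggregate packets $0,\dots,n$.
\end{itemize}
The observed backlog of flow $i$ is
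\[
v_i=\max_{0\le m<k_i}\big[k_i-m-\alpha_i(t-a_i(m))\big]^+,
\]
with $v_i=0$ if $k_i=0$. In a packet observation, the $v_i$ are in general dependent.

\begin{lemma}\label{LemSampling}\textbf{(Sampling)}

Under Condition IS, for $2N\le y\le x$,
\[
P\Big\{\sum_{i=1}^Nv_i>x\Big\}\le\Lambda\,H(x-y)\cdot
\begin{cases}
(40x/y)^{N} & \text{for a clock observation},\\
5\,(40x/y)^{N-1} & \text{for a packet observation}.
\end{cases}
\]
\end{lemma}

The proof reverses the roles of the start and the observation. We fix a congested point on each staircase and count the choices of starting packets for which the observation falls near these points. Two such choices can be far apart only if one of them starts inside a large burst. Once starts inside bursts of total size above $x$ are excluded, the choices fit into a simplex of side $O(x)$. If all flows are congested, a packet observation nearly fixes the sum of the starting numbers, which removes one dimension.

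\begin{theorem}\label{ThTransform}\textbf{(Time-domain to Space-domain)}

Under Condition IS, with $N\ge1$, the aggregate has the v.b.c SAC $\alpha$ with bounding function
\begin{equation}\label{eq:f}
f(x)=\min\Big[1,\ \inf_{2N\le y\le x}\Lambda\Big(\frac{40x}{y}\Big)^{N}H(x-y)\Big],
\end{equation}
where $f(x)=1$ for $x<2N$.
\end{theorem}

The choice $y=x/2$ shows that $f$ tends to $0$. With $N=1$, this restores one direction of the transformation for stationary flows with regular curves.

\section{Fundamental Properties}\label{Sec-Property}

This section treats the two properties that involve several flows, namely superposition and leftover service.

\subsection{Superposition Property}

\subsubsection{Independence or Stationarity Alone}

\begin{theorem}\label{ThNoSuper}
In each of the following cases, the flows can be chosen so that their aggregate has no nontrivial i.a.t SAC.
\begin{enumerate}
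\item There are two independent flows. One has the v.w.d SAC $\lambda(n)=n$ with a prescribed strictly positive bounding function $h$, and the other is $a_2(n)=n$.
\item There are $N\ge2$ Poisson flows with prescribed positive rates, and any $N-1$ of them are mutually independent.
\end{enumerate}
\end{theorem}

\textbf{Remark.} A Poisson flow is stationary, and it has a linear v.w.d SAC whose bounding function is the waiting time tail of an M/D/1 queue \cite[Example 2]{XJX}. Under mutual independence the aggregate would again be Poisson. The second part shows that the independence in Condition IS cannot be weakened even to independence of every proper subfamily. Lowering the aggregate curve does not help, since the theorem excludes every unbounded curve.

\subsubsection{Independent Stationary Flows}

\begin{theorem}\label{ThSuper}\textbf{(Superposition Property)}

Under Condition IS, let $W(n)$ be the virtual waiting delay of the aggregate for the curve $\lambda=\alpha^{-1}$. For all $n\ge0$ and $2N\le y\le x$,
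\begin{equation}\label{eq:super}
P\{\rho\,W(n)>x\}\le5\Lambda\Big(\frac{40x}{y}\Big)^{N-1}H(x-y).
\end{equation}
In particular, $\lambda$ is a nontrivial v.w.d SAC of the aggregate.
\end{theorem}

If $\lambda_i(n)=n/r_i$, then $\lambda(n)=n/r$, so no rate is given up. The parameter $y$ is chosen to suit the tails.

\begin{example}
Suppose that $h_i(x)=O(x^{-\beta})$ for all $i$ and some $\beta>0$. With $y=x/2$, the right-hand side of Eq.~(\ref{eq:super}) is $5\Lambda\,80^{N-1}H(x/2)=O(x^{-\beta})$. The tail exponent is preserved, even when the bounding functions are not integrable.
\end{example}

\subsubsection{Special Case: Exponential Bounding Functions}

Fix $\theta>0$ and let
\begin{equation}\label{eq:expclass}
\lambda_i(n)=n/r_i,\qquad h_i(x)=e^{-\theta r_ix},\qquad i=1,\dots,N.
\end{equation}
Then $H$ is an Erlang tail, of order $x^{N-1}e^{-\theta x}$. With $y=2N$, Theorem \ref{ThSuper} gives the decay rate $\theta$. The min-plus convolution of the same tails is $Ne^{-\theta x/N}$, with decay rate $\theta/N$. The next theorem shows that our bounds also have the correct power of $x$.

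\begin{theorem}\label{ThSharp}\textbf{(Exact Worst-case Order)}

Let $N\ge1$, and let the outer suprema below run over all mutually independent stationary flows with the v.w.d SACs of Eq.~(\ref{eq:expclass}). As $x\to\infty$,
\begin{align*}
\sup\ \sup_{n\ge0}P\{rW(n)>x\}&=\Theta\big(x^{2N-2}e^{-\theta x}\big),\\
\sup\ \sup_{t\ge0}P\{Q(t)>x\}&=\Theta\big(x^{2N-1}e^{-\theta x}\big),
\end{align*}
with constants depending only on $N$ and $\theta$. For each large $x$, there are flows with ergodic inter-arrival times that meet the lower bounds at arbitrarily large $n$ and $t$.
\end{theorem}

\textbf{Remark.} It follows that the exponents $N-1$ in Eq.~(\ref{eq:super}) and $N$ in Eq.~(\ref{eq:f}) cannot be lowered. In particular, for $N\ge2$ the space-domain convolution rule is false for packet numbers, even if a constant factor and a constant shift are allowed. The loss does not disappear after an initial period.

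\subsection{Leftover Service}

Consider a work-conserving FIFO server that spends time $\delta_k$ on the packet it serves in position $k=0,1,\dots$. Assume that, for some $c>0$ and all $n,x\ge0$,
\begin{equation}\label{eq:server}
P\{X_n>x\}\le j(x),\qquad X_n=\max_{0\le m\le n}\sum_{k=m}^n\Big(\delta_k-\frac1c\Big).
\end{equation}
This says exactly that the server provides the i.d SSC $n/c$ with bounding function $j$ to the periodic input $a(m)=m/c$.

\begin{theorem}\label{ThLeftover}\textbf{(Leftover Service)}

Let a server satisfying Eq.~(\ref{eq:server}) be shared by a tagged flow and by $N$ cross flows that satisfy Condition IS with $r<c$. Suppose that the tagged flow, the family of cross flows and the sequence $(\delta_k)$ are mutually independent. Then the tagged flow receives the i.d SSC $\gamma(n)=n/(c-r)$ with bounding function
\[
j^*(x)=\min\Big[1,\ \inf_{0\le z\le x}\big\{j(z)+f\big(c(x-z)\big)\big\}\Big],
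\]
where $f$ is given by Eq.~(\ref{eq:f}).
\end{theorem}

\textbf{Remark.} The tagged flow need not be stationary or constrained. Stationarity of the cross flows cannot simply be dropped. The flow constructed for Theorem \ref{ThNoTransform}(2) sends a batch of $l$ packets at a deterministic time, for every $l$. Let it share a constant-rate server with a tagged flow that sends one packet half a time unit after each batch. Both the inter-arrival times and the delays of the tagged packets tend to infinity. Hence the tagged flow receives no linear i.d SSC with a bounding function tending to $0$.

\section{Conclusions and Open Issue}\label{Sec-Conclusion}

A bound that holds for each packet number can be destroyed when packets are renumbered. Neither independence nor stationarity alone prevents this. Together they give the superposition property for regular curves, with the convolution of the individual bounds and a polynomial factor of optimal degree. The same argument gives a transformation into the space-domain and, under the independence assumptions of Theorem \ref{ThLeftover}, a leftover service curve. We have not optimized the numerical constants.

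The flows in the proof of Theorem \ref{ThSharp} have memory, since one large batch announces another. We do not know whether the polynomial factor can be removed for all renewal flows. Leftover service at a server whose service times depend on the traffic is also not covered here.

\appendix

\section{Proofs of theorems and lemmas}

The counterexamples use the following observation. Suppose that for each $l\ge1$ there is a deterministic $n_l\ge l$ with
\begin{equation}\label{eq:bad}
P\{a(n_l)-a(n_l-l)\le1\}\ge1-1/l .
\end{equation}
Then the flow has no nontrivial i.a.t SAC. Indeed, if $\lambda$ is unbounded and $x$ is fixed, then $\lambda(l)-x>1$ for all large $l$, so the bounding function must equal $1$ at $x$.

\medskip
\noindent\textbf{Proof of Theorem \ref{ThNoTransform}}
\begin{proof}
For $l\ge1$, choose an integer $M_l\ge l/h(l)$, and let $J_l$ be uniform on $\{1,\dots,M_l\}$. Put $t_1=0$ and $t_{l+1}=t_l+3M_l+l$. In stage $l$, the interval $[t_l,t_{l+1})$, flow $1$ sends
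\begin{itemize}
\item $M_l-J_l$ single packets at unit spacing, beginning at $t_l$;
\item a batch of $l$ packets at $t_l+M_l+J_l$;
\item $J_l$ single packets at unit spacing, beginning at $t_l+2M_l+l$.
\end{itemize}
A unit-rate queue fed by this flow has emptied by each arrival epoch. Hence, for $\lambda_1(n)=n$, single packets have $W_1(n)=0$ and packets of the batch have $W_1(n)<l$.

Stage $l$ always contains $M_l+l$ packets. A given packet number therefore belongs to a deterministic stage $l$, and it lies in the batch for at most $l$ values of $J_l$. Thus $P\{W_1(n)>x\}$ is zero for $x\ge l$, and is at most $l/M_l\le h(l)\le h(x)$ for $x<l$. So flow $1$ has the v.w.d SAC $n$ with bounding function $h$.

(1) Merge flow $1$ with $a_2(n)=n$, and take $\alpha_1(t)=\alpha_2(t)=t$. Then $Q_2(t)\le1$. For $t$ in stage $l$ we have $Q_1(t)\le l$, and $Q_1(t)\le1$ unless the batch arrives in $(t-l,t]$. The latter happens for at most $l$ values of $J_l$. As before, $P\{Q_1(t)>x+1\}\le h(x)$. The aggregate therefore has the v.b.c SAC $2t+2$ with bounding function $h$.

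The number of aggregate packets that arrive up to and including the time of batch $l$ is
\[
\sum_{k<l}(M_k+k)+(M_l-J_l+l)+(t_l+M_l+J_l+1).
\]
This number is deterministic; call it $n_l+1$. The last $l+1$ of these packets arrive together, so Eq.~(\ref{eq:bad}) holds.

(2) Take flow $1$ alone and move batch $l$ to the time $t_l+M_l$. The argument for the v.w.d SAC is unchanged. For any curve $\alpha$, we now have $Q(t_l+M_l)\ge l-\alpha(1)$ with probability one. Any v.b.c bounding function is thus identically $1$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{LemStair}}
\begin{proof}
(1) By stationarity, $w(n)$ has the law of $\max_{-n\le m\le0}\{-m-\alpha(-b(m))\}$, which increases to $\hat w(0)$. By Eq.~(\ref{eq:units}), $P\{w(n)>x\}\le h(x/r)$, and the claim follows. Since $h$ tends to $0$, all $\hat w(k)$ are finite almost surely.

(2) The intervals $[\pi(k),\pi(k+1)]$ have length at least $1$ and cover $\mathbb R$. The definitions give
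\[
q(\pi(k)+u)=\hat w(k)+u\qquad\text{for }0\le u\le1 .
\]
On $[\pi(k)+1,\pi(k+1)]$, the supremum defining $q$ runs over the fixed set $m\le k$. Each of its terms has difference quotients in $[-1,-\rho/r]$, and so does the supremum. On this interval, $q$ therefore decreases from $\hat w(k)+1$ to $\hat w(k+1)$. Its speed is at most $1$, and at least $\rho/r$ while $q>0$.

(3) By monotone convergence we may assume that $I$ is bounded. Let $\Psi(z)$ be the Lebesgue measure of $I\cap[0,z]$, a bounded function of $z$. By the description of $q$ in (2), the integral in the lemma is at most
\[
\big[\Psi(\hat w(0)+1)-\Psi(\hat w(0))\big]+\frac r\rho\big[\Psi(\hat w(0)+1)-\Psi(\hat w(1))\big].
\]
Since $\hat w(1)$ and $\hat w(0)$ have the same law, both brackets have expectation $P\{\hat w(0)+U\in I\}$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{LemSampling}}
\begin{proof}
The vector of start times $a_i(0)$ is independent of all inter-arrival times, so we condition on it. Let $\omega=(\omega_1,\dots,\omega_N)$ denote the independent two-sided sequences of inter-arrival times. Put
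\[
\kappa=\frac{y}{2N}\ge1,\qquad \zeta=\frac{7Nx}{y}.
\]
For a non-empty set $S\subset\{1,\dots,N\}$, let $E_S$ be the event that
\[
\sum_{i=1}^Nv_i>x,\qquad \{i:v_i>\kappa\}=S,\qquad \sum_{i\in S}\hat w_i(0)\le x .
\]
Since $N\kappa\le x$, the first inequality forces some $v_i$ to exceed $\kappa$. By Lemma \ref{LemStair}(1) and independence, $P\{\sum_{i=1}^N\hat w_i(0)>x\}\le H(x)$. Hence
\begin{equation}\label{eq:split}
P\Big\{\sum_{i=1}^Nv_i>x\Big\}\le H(x)+\sum_{S\ne\emptyset}P(E_S).
\end{equation}
Fix $S$ and let $\sigma=|S|$.

\emph{Step (1): changing the starting packets.} For $m\in\mathbb Z^S$, let $\vartheta^m$ shift $\omega_i$ by $m_i$ places for $i\in S$ and leave the other sequences unchanged. By independence and stationarity, $\vartheta^m$ preserves the law of $\omega$. Under $\vartheta^m\omega$, flow $i\in S$ has the arrival times $a_i(0)+b_i(m_i+k)-b_i(m_i)$, $k\ge0$.

Let $t^m$, $k_i^m$ and $v_i^m$ be the observed quantities under $\vartheta^m\omega$. The symbols $b_i,\pi_i,K_i,\tau_i,q_i,\hat w_i$ continue to refer to $\omega$. For $i\in S$, define
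\[
\xi_i^m=\pi_i(m_i)+k_i^m+r_i\big(t^m-a_i(0)\big).
\]
Suppose that $\vartheta^m\omega\in E_S$ and $i\in S$. Then $k_i^m\ge1$, and $t^m$ lies between the arrival times of packets $k_i^m-1$ and $k_i^m$ of the shifted flow, endpoints included. Consequently,
\begin{equation}\label{eq:position}
K_i(\xi_i^m)=m_i+k_i^m,\qquad \tau_i(\xi_i^m)=b_i(m_i)+t^m-a_i(0),
\end{equation}
and
\begin{equation}\label{eq:levels}
q_i(\xi_i^m)\ge v_i^m,\qquad \sum_{i\in S}\hat w_i(m_i)\le x .
\end{equation}

For $p\in\mathbb R^S$, let
\[
\mathcal M(p)=\big\{m\in\mathbb Z^S:\ \vartheta^m\omega\in E_S,\ |\xi_i^m-p_i|\le\kappa\text{ for all }i\in S\big\}.
\]
The boxes $B_m=\prod_{i\in S}[\pi_i(m_i),\pi_i(m_i+1))$ partition $\mathbb R^S$. The set of $p$ with $0\in\mathcal M(p)$ is a cube of side $2\kappa$ on $E_S$, and is empty otherwise. Therefore
\begin{align}
(2\kappa)^\sigma P(E_S)&=\sum_mE\int_{B_{-m}}\mathbf 1\{0\in\mathcal M(p)\}\,dp\nonumber\\
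&=\sum_mE\int_{B_0}\mathbf 1\{m\in\mathcal M(p)\}\,dp
=E\int_{B_0}|\mathcal M(p)|\,dp.\label{eq:transport}
\end{align}
For the second equality, replace $\omega$ by $\vartheta^m\omega$ in term $m$, and write $\pi(m)=(\pi_i(m_i))_{i\in S}$. The box $B_{-m}$ of $\vartheta^m\omega$ is $B_0-\pi(m)$. Moreover, $0\in\mathcal M(p-\pi(m))$ holds for $\vartheta^m\omega$ exactly when $m\in\mathcal M(p)$ holds for $\omega$.

\emph{Step (2): the points that contribute.} If $\mathcal M(p)\ne\emptyset$, then Eq.~(\ref{eq:levels}) and Lemma \ref{LemStair}(2) give $q_i(p_i)>0$ for all $i\in S$, and
\[
\sum_{i\in S}q_i(p_i)>x-(N-\sigma)\kappa-\sigma\kappa=x-y/2 .
\]
The staircases are independent, so Lemma \ref{LemStair}(3) can be applied in each coordinate. With independent uniform variables $U_i$, whose sum is at most $N\le y/2$, we obtain
\begin{align}
E\int_{B_0}\mathbf 1\{\mathcal M(p)\ne\emptyset\}\,dp
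&\le2^\sigma\Lambda\,P\Big\{\sum_{i\in S}\big(\hat w_i(0)+U_i\big)>x-y/2\Big\}\nonumber\\
&\le2^\sigma\Lambda\,H(x-y).\label{eq:support}
\end{align}

\emph{Step (3): counting the starting packets.} We claim that
\begin{equation}\label{eq:count}
|\mathcal M(p)|\le\kappa^\sigma\,\frac{\zeta^\sigma}{\sigma!},
\end{equation}
and that, for a packet observation with $\sigma=N$,
\begin{equation}\label{eq:countfull}
|\mathcal M(p)|\le3N\kappa^N\frac{\zeta^{N-1}}{(N-1)!}.
\end{equation}
It suffices to bound the size of an arbitrary finite non-empty subset $\mathcal M'$ of $\mathcal M(p)$. We use three facts. First, for $m,m'\in\mathcal M'$ and $i\in S$,
\begin{equation}\label{eq:close}
|K_i(\xi_i^m)-K_i(\xi_i^{m'})|\le2\kappa,\qquad |\tau_i(\xi_i^m)-\tau_i(\xi_i^{m'})|\le2\kappa/r_i .
\end{equation}
Second, for any integers $u,u'$,
\begin{equation}\label{eq:burst}
b_i(u)-b_i(u')\le2\kappa/r_i\quad\Longrightarrow\quad u-u'\le\hat w_i(u)+2\kappa .
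\end{equation}
This is trivial for $u'>u$. For $u'\le u$, it follows from the definition of $\hat w_i(u)$ and from $\alpha_i(s)\le r_is$. Third,
\begin{equation}\label{eq:size}
x+4\kappa N+N\le7x/2=\kappa\zeta .
\end{equation}

In a clock observation, $t^m=t$ for all $m$. Let $\underline m_i$ be the smallest $i$th coordinate that occurs in $\mathcal M'$. For every $m\in\mathcal M'$, Eqs.~(\ref{eq:position}) and (\ref{eq:close}) give $b_i(m_i)-b_i(\underline m_i)\le2\kappa/r_i$. Hence $0\le m_i-\underline m_i\le\hat w_i(m_i)+2\kappa$. By Eq.~(\ref{eq:levels}), these integers sum to at most $x+2\kappa\sigma$. Eqs.~(\ref{eq:simplex}) and (\ref{eq:size}) now give Eq.~(\ref{eq:count}).

In a packet observation, let $F^m=\sum_{i\notin S}k_i^m$. The counts of all flows sum to $n+1$, so Eq.~(\ref{eq:position}) gives
\begin{equation}\label{eq:sum}
\sum_{i\in S}m_i=\sum_{i\in S}K_i(\xi_i^m)+F^m-n-1 .
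\end{equation}
The flows outside $S$ are not shifted. Thus $t^{m'}<t^m$ implies $F^{m'}\le F^m$. Fix $m\in\mathcal M'$ for which $(t^m,F^m)$ is lexicographically largest. Then every $m'\in\mathcal M'$ satisfies both $t^{m'}\le t^m$ and $F^{m'}\le F^m$.

The first of these inequalities, with Eqs.~(\ref{eq:position}) and (\ref{eq:close}), gives
\[
b_i(m_i)-b_i(m_i')=\tau_i(\xi_i^m)-\tau_i(\xi_i^{m'})-(t^m-t^{m'})\le2\kappa/r_i .
\]
By Eq.~(\ref{eq:burst}), the integers
\[
z_i=m_i'-m_i+\lfloor\hat w_i(m_i)+2\kappa\rfloor,\qquad i\in S,
\]
are non-negative. The second inequality, with Eqs.~(\ref{eq:close}) and (\ref{eq:sum}), gives $\sum_{i\in S}(m_i'-m_i)\le2\kappa\sigma$. By Eq.~(\ref{eq:levels}), $\sum_{i\in S}z_i\le x+4\kappa\sigma$. The vector $z$ determines $m'$, so Eqs.~(\ref{eq:simplex}) and (\ref{eq:size}) again give Eq.~(\ref{eq:count}).

If $\sigma=N$, then $F^{m'}=0$. By Eq.~(\ref{eq:sum}), the integer $\sum_im_i'$ lies within $\kappa N$ of $\sum_iK_i(p_i)-n-1$. It therefore takes at most $2\kappa N+1\le3\kappa N$ values. Together with $z_1,\dots,z_{N-1}$, it determines $m'$. Applying Eq.~(\ref{eq:simplex}) in dimension $N-1$ proves Eq.~(\ref{eq:countfull}).

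\emph{Step (4): summation.} Eqs.~(\ref{eq:transport})--(\ref{eq:countfull}) give
\[
P(E_S)\le\Lambda\,H(x-y)\,\frac{\zeta^\sigma}{\sigma!},
\]
where the last factor may be replaced by $3N\zeta^{N-1}/(N-1)!$ for a packet observation with $\sigma=N$. The term $H(x)$ in Eq.~(\ref{eq:split}) satisfies the displayed bound with $\sigma=0$. Since $\zeta\ge N$, the ratio $\zeta^\sigma/\sigma!$ is non-decreasing for $0\le\sigma\le N$. Also, $N^N/N!=N^{N-1}/(N-1)!\le e^{N-1}$.

For a clock observation, the factors therefore sum to at most
\[
2^N\frac{\zeta^N}{N!}\le\Big(\frac{14e\,x}{y}\Big)^N.
\]
For a packet observation, they sum to at most
\[
(2^N-1+3N)\frac{\zeta^{N-1}}{(N-1)!}\le5\Big(\frac{14e\,x}{y}\Big)^{N-1}.
\]
Since $14e<40$, the lemma follows.
\end{proof}

\noindent\textbf{Proof of Theorems \ref{ThTransform} and \ref{ThSuper}}
\begin{proof}
Consider either observation and let $0\le s\le t$. Among the first $k_i$ packets of flow $i$, let $c_i$ be the number that arrive at time $s$ or later. If $c_i\ge1$, then $a_i(k_i-c_i)\ge s$, and so $c_i-\alpha_i(t-s)\le v_i$. This inequality also holds if $c_i=0$. Hence
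\[
\sum_{i=1}^Nc_i-\alpha(t-s)\le\sum_{i=1}^Nv_i .
\]
In a clock observation, $\sum_ic_i=\mathcal A(s,t)$, which gives $Q(t)\le\sum_iv_i$. In a packet observation with $s=a(m)$, $m\le n$, we have $\sum_ic_i\ge n-m+1$, which gives $\rho W(n)\le w(n)\le\sum_iv_i$. Both bounds now follow from Lemma \ref{LemSampling}. With $y=x/2$, they tend to $0$ as $x\to\infty$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThNoSuper}}
\begin{proof}
(1) Use the two flows in the proof of Theorem \ref{ThNoTransform}(1). They are independent because flow $2$ is deterministic.

(2) We build the joint law in stages, beginning at $t_1=0$. Suppose that it has been defined on $[0,t_l]$ so that any $N-1$ flows are independent Poisson processes with the prescribed rates. We extend it to $[0,t_{l+1}]$ so that this property is kept and Eq.~(\ref{eq:bad}) holds for $l$. Put $\varepsilon=1/(5l)$.

\emph{Step (1): a reference law.} Under $P_0$, continue the flows after $t_l$ as mutually independent Poisson processes, independent of the past. Let $R$ be the aggregate count in $[0,t_l]$. For a length $u$ chosen below, let $C_i$ be the count of flow $i$ in $(t_l,t_l+u]$. Place these packets at the first $C_i$ points of an independent sequence of uniform points, with a separate sequence for each flow.

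Call the aggregate after $t_l+u$ the \emph{continuation}, and number its packets $0,1,\dots$. A number $k\ge l$ is \emph{good} if packets $k-l,\dots,k$ of the continuation arrive within one time unit. Partition $\mathbb Z$ into blocks $\{gL,\dots,gL+L-1\}$, $g\in\mathbb Z$. Choose the parameters in the following order.
\begin{itemize}
\item Choose $L$ so that each block with $g\ge0$ contains a good number with probability at least $1-\varepsilon$. This is possible because disjoint groups of $l+1$ consecutive packets have independent durations, each at most $1$ with the same positive probability.
\item Choose $u$ so that all point probabilities of all $C_i$ are at most $\varepsilon/(2^{N+1}L)$.
\item Choose $n_l\ge l$ so that $J=n_l-R-\sum_iC_i$ is negative with probability at most $\varepsilon$.
\item Choose $t_{l+1}\ge t_l+u+1$ so that packet $n_l+L$ of the continuation arrives by $t_{l+1}$ with probability at least $1-\varepsilon$.
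\end{itemize}
When $J\ge0$, packet $J$ of the continuation is packet $n_l$ of the aggregate.

Call a block \emph{successful} if it contains a good number whose packet arrives by $t_{l+1}$. Since $J\le n_l$ and $J$ is independent of the continuation, the block containing $J$ is successful with probability at least $1-3\varepsilon$. Define the \emph{representative} $k_g$ of block $g$ as its smallest good number if the block is successful, and as its smallest element otherwise. Let
\[
\phi=L\cdot\mathbf 1\{J\text{ is a representative}\}.
\]
This is a function of the flows on $[0,t_{l+1}]$.

\emph{Step (2): averaging over the counts.} For a non-empty set $I\subset\{1,\dots,N\}$, let $E_I$ denote integration over $(C_i)_{i\in I}$ with all other variables fixed. Given those other variables, the representatives are fixed, and $J$ is a constant minus a Poisson variable. Its mass function $\mu$ is unimodal and bounded by $\varepsilon/(2^{N+1}L)$. Hence
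\begin{equation}\label{eq:riemann}
\sum_g\Big|L\mu(k_g)-\sum_{k=gL}^{gL+L-1}\mu(k)\Big|\le L\sum_k|\mu(k+1)-\mu(k)|\le2^{-N}\varepsilon .
\end{equation}
It follows that $|E_I\phi-1|\le2^{-N}\varepsilon$. Restricting the sum in Eq.~(\ref{eq:riemann}) to successful blocks and taking expectations also gives
\begin{equation}\label{eq:success}
\int\phi\,\mathbf 1\{\text{the block of $J$ is successful}\}\,dP_0\ge1-4\varepsilon .
\end{equation}

\emph{Step (3): changing the law.} Define
\[
D=1+(1-\varepsilon)\prod_{i=1}^N\big(\mathrm{Id}-E_{\{i\}}\big)\phi
=1+(1-\varepsilon)\Big[\phi+\sum_{I\ne\emptyset}(-1)^{|I|}E_I\phi\Big].
\]
Since $\sum_{I\ne\emptyset}(-1)^{|I|}=-1$, the bracket is at least $\phi-1-\varepsilon$. Thus $D\ge(1-\varepsilon)\phi\ge0$. The operators $E_{\{i\}}$ are commuting projections, so $E_{\{i\}}D=1$ for every $i$.

Take $D\,dP_0$ as the law on $[0,t_{l+1}]$. For each $i$, the past and the new parts of the flows other than $i$ do not involve $C_i$. Their joint law is therefore the same as under $P_0$. So the new law extends the old one, and any $N-1$ flows remain independent Poisson processes.

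By Eq.~(\ref{eq:success}), under the new law $J$ is the representative of a successful block with probability at least $(1-\varepsilon)(1-4\varepsilon)\ge1-1/l$. On this event, packets $n_l-l,\dots,n_l$ arrive by $t_{l+1}$ and within one time unit. The laws of the stages are consistent and $t_l\to\infty$, so they define flows on $[0,\infty)$. Their aggregate satisfies Eq.~(\ref{eq:bad}) for every $l$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThSharp}}
\begin{proof}
Here $\Lambda=1$, $\rho=r$ and $H(x)=e^{-\theta x}\sum_{k=0}^{N-1}(\theta x)^k/k!$. The upper bounds follow from Theorems \ref{ThTransform} and \ref{ThSuper} with $y=2N$.

For the lower bounds, let $x\ge N$ and put
\[
X=\lfloor x\rfloor+2,\qquad T=\frac{X}{\min_ir_i},\qquad C=4\sum_{l\ge1}le^{-\theta l},\qquad L=\lceil Ce^{\theta X}\rceil .
\]
Form a list of batches that contains, for each $z=1,\dots,X$, exactly $c_z=\lceil e^{\theta(X-z)}\rceil$ designated pairs. Each pair consists of two consecutive batches of size $z$, and the pairs are disjoint. For an integer $k\ge0$, the number of listed packets with at least $k$ predecessors in their own batch is
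\begin{equation}\label{eq:rank}
\sum_{k<z\le X}2c_z(z-k)\le Ce^{\theta(X-k)}\le Le^{-\theta k}.
\end{equation}
In particular, the list has at most $L$ packets. Append batches of size one until it has exactly $L$. Eq.~(\ref{eq:rank}) still bounds the count for $k\ge1$.

Repeat the list periodically, with time $T$ between consecutive batches. To obtain flow $i$, choose one of the $L$ packets of a period uniformly, make it packet $0$, place it at time $0$, and delete all packets that precede it. Make these choices independently for the $N$ flows. Each sequence of inter-arrival times is a uniform shift of a periodic sequence, and so is stationary and ergodic.

A queue of rate $r_i$ clears every batch within time $T$. Thus $r_iW_i(n)$ is at most the number of predecessors of packet $n$ in its batch of the list. The position of packet $n$ in the period is uniform. By Eq.~(\ref{eq:rank}), for $v\ge0$,
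\[
P\{r_iW_i(n)>v\}\le e^{-\theta(\lfloor v\rfloor+1)}\le e^{-\theta v}.
\]
The flows therefore satisfy Eq.~(\ref{eq:expclass}).

Let $G$ be the event that every flow starts in the first batch of a designated pair, and that the sizes $z_1,\dots,z_N$ of these batches sum to $X$. Since $L\le(C+1)e^{\theta X}$,
\[
P(G)=\sum_{\substack{z_1+\cdots+z_N=X\\ z_i\ge1}}\ \prod_{i=1}^N\frac{z_ic_{z_i}}{L}
\ge\frac{e^{-\theta X}}{(C+1)^N}\binom{X+N-1}{2N-1}.
\]
Here $\sum\prod_iz_i$ has been evaluated as the coefficient of $s^X$ in $s^N(1-s)^{-2N}$. Thus $P(G)$ is at least a positive constant, depending on $N$ and $\theta$, times $x^{2N-1}e^{-\theta x}$.

On $G$, the second batches of the pairs all arrive at time $T$ and contain $X$ packets in total. Hence $Q(T)\ge X>x$, which proves the second lower bound.

Also on $G$, between $N$ and $X$ packets arrive at time $0$. The aggregate number of the last packet arriving at time $T$ therefore takes at most $X$ values. For one of these values, say $n$, the corresponding part of $G$ has probability at least $P(G)/X$. On that part, $rW(n)\ge X-1>x$. This proves the first lower bound.

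Finally, let $\Pi$ be the duration of one period. For every $l\ge0$, the same $X$-packet burst recurs at time $T+l\Pi$, and the number of its last packet is increased by $lNL$. The lower bounds thus hold at all times $T+l\Pi$ and all packet numbers $n+lNL$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{ThLeftover}}
\begin{proof}
Let $a_0$ and $d_0$ be the arrival and departure times of the tagged flow. Let $\tilde a$ be the arrival sequence of all $N+1$ flows merged, and let $Q$ be the virtual backlog of the aggregate of the cross flows. Fix $n$, let $\nu$ be the position of tagged packet $n$ in $\tilde a$, and put
\[
t=a_0(n),\qquad V=\max_{0\le l\le n}\Big[a_0(l)+\frac{n-l+1}{c-r}\Big]\ge t .
\]
The FIFO recursion gives
\[
d_0(n)=\max_{0\le m\le\nu}\Big[\tilde a(m)+\sum_{k=m}^{\nu}\delta_k\Big]
\le X_\nu+\max_{0\le m\le\nu}\Big[\tilde a(m)+\frac{\nu-m+1}{c}\Big].
\]
Fix $m\le\nu$. Suppose that packets $m,\dots,\nu$ consist of $u\ge1$ tagged packets and $u'$ cross packets. All of them arrive in $[\tilde a(m),t]$. Taking $l=n-u+1$ in the definition of $V$ gives $u\le(c-r)(V-\tilde a(m))$. Moreover,
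\[
u'\le Q(t)+\alpha(t-\tilde a(m))\le Q(t)+r\,(V-\tilde a(m)).
\]
Adding the two inequalities yields $\tilde a(m)+(\nu-m+1)/c\le V+Q(t)/c$. Hence
\[
d_0(n)-V\le X_\nu+Q(t)/c .
\]
The index $\nu$ is a function of the arrivals and so is independent of $(\delta_k)$. Thus $P\{X_\nu>x\}\le j(x)$. The time $t$ is independent of the cross flows, so Theorem \ref{ThTransform} gives $P\{Q(t)/c>x\}\le f(cx)$. Eq.~(\ref{eq:minplus}) completes the proof.
\end{proof}

\end{document}
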